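# Robust Pricing with a Chosen Markdown Calendar

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist commits to a deterministic schedule of at most $N$ prices and chooses the dates on which they take effect. A customer may arrive at any time, and only the range of his valuation is known. We ask how much worst-case regret the limit on repricing adds. For myopic customers we find the exact minimax regret and an optimal schedule for every $N$, valuation range and season length. With valuations in $[0,1]$ and an unbounded season, the regret is $1/(4\cos^2(\pi/(N+3)))$. It exceeds the continuous-time value by order $N^{-2}$, against order $N^{-1}$ for the best equally spaced calendar. For strategic customers we determine the first two terms of the excess regret, with their constants. They have orders $N^{-1}$ and $N^{-4/3}$, and the second is due entirely to the unknown arrival time. Finally, for valuations in $[0,1]$, an unbounded season and a known ratio $\theta\in[0,1]$ of the seller's discount rate to the customer's, the excess is of order $N^{-2}+\theta/N$, uniformly in $\theta$.

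*Key words:* markdown timing, minimax regret, strategic consumers, robust optimization

## 1. Introduction

Seasonal goods are often marked down only a few times. Each price change has to be approved, announced and carried out in stores, so a retailer plans a short list of prices together with a calendar. For a new product, both are chosen with little knowledge of what customers will pay or when they will come.

Minimax regret has been applied to this problem in two forms. Caldentey, Liu and Lobel (2017) let the price move continuously. Liu (n.d.) divides the season into equal periods, finds the optimal price for each, and recovers the continuous-time regret as the periods shrink. The calendar is not a decision in either model.

We ask what the seller gains by making it one. If she may use only $N$ prices, when should she post them, and how close can she come to continuous repricing? Customers remain free to arrive between her dates, so her choice of calendar places no restriction on nature.

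### 1.1. Contributions

Section 4 solves the myopic problem exactly. With the highest valuation normalized to one, the optimal calendar follows a simple rule: *replace a price $p$ when the discount factor $e^{-rt}$ falls to $p$*, or at the end of the season if that comes first. In short seasons, finitely many prices do exactly as well as continuous repricing. For valuations in $[0,1]$ and season length $T$, this happens if and only if
$$e^{rT}\le 1+2\cos\frac{2\pi}{N+3}.$$
One markdown therefore suffices when $e^{rT}$ is at most the golden ratio, and two suffice when it is at most $2$.

Section 5 treats strategic customers. In Liu's model, nature can do no better against an optimal policy than to send such a customer at the start of the season. We show that this principle fails when prices are discrete and arrivals are continuous. Late arrivals add regret of exact order $N^{-4/3}$, and we compute the constant for every valuation range and season length.

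Section 6 connects the two behaviors, for valuations in $[0,1]$ and an unbounded season. If the customer discounts at rate $r/\theta$, the fast myopic rate persists up to about $1/\theta$ prices and the slow strategic rate takes over afterwards.

Sections 2 and 3 review earlier work and set up the model, and Section 7 concludes. Proofs are in the Appendix.

## 2. Related Literature

Bergemann and Schlag (2008) solve the static minimax regret pricing problem. Our model is that of Caldentey et al. (2017) restricted to step functions, and the limiting regrets for myopic and strategic customers are theirs. From that paper and from Liu (n.d.) we take the split into valuation regret and delay regret, and the use of threshold valuations. Liu proves convergence along equally spaced calendars, without a rate.

The timing of a few price changes has been studied under known demand by Feng and Gallego (1995) and Netessine (2006), and under range forecasts of arrival rates by Dziecichowicz, Caro and Thiele (2015). Those models are driven by limited inventory. Eren and Maglaras (2010) study price skimming under a competitive ratio criterion.

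For a strategic customer present from the start, discount factors act as allocation probabilities, an idea that goes back to Stokey (1979). That case is essentially a static problem with a finite menu, of the kind studied by Wang (2023), and we use it only as a benchmark. Wilson (1989) finds losses of order $N^{-2}$ from using $N$ priority classes when the distribution of types is known. Landsberger and Meilijson (1985) study buyers who are less patient than the seller in a Bayesian model.

Two ideas in our proofs are familiar from elsewhere. A map within $\varepsilon$ of a tangency needs order $\varepsilon^{-1/2}$ iterations to pass it (Pomeau and Manneville 1980). The cubic induction in Lemma 2 resembles the argument of Dasgupta (2016) that all binary hierarchical clusterings of a clique have the same cost.

## 3. Model Description

The customer has a valuation $v\in[a,1]$, where $0\le a<1$. He arrives at a time $\tau$ in the season $[0,T]$, where $0<T\le\infty$. The seller discounts at rate $r>0$, and we write $b=e^{-rT}$.

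An *$N$-price policy* consists of finite dates $0=t_1<\dots<t_n\le T$, with $n\le N$, and prices $p_1,\dots,p_n\ge0$. Price $p_i$ is in force from $t_i$ until it is replaced or the season ends. Prices need not decrease. We write $x_i=e^{-rt_i}$, and $p(t)$ for the price at time $t$.

The customer has a known *patience* $\theta\in[0,1]$. He considers the times $t\ge\tau$ with $p(t)\le v$, and leaves without buying if there are none.

- If $\theta=0$, he is *myopic* and buys at the first such time.
- If $\theta>0$, he buys at the earliest such time that maximizes $e^{-rt/\theta}(v-p(t))$. He is *strategic* if $\theta=1$.

The seller's regret is $e^{-r\tau}v$ minus her discounted revenue. The regret of a policy is the supremum of this quantity over $(v,\tau)$. Let $R_N^\theta$ be the infimum over $N$-price policies, and let $R_\infty^\theta=\lim_N R_N^\theta$.

Given a regret level $R\in(0,1)$, we always write $\ell=\max\{a,R\}$. Any policy with regret at most $R$ satisfies
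$$x_i(1-p_i)\le R\quad\text{for all } i,\qquad\qquad \min_i p_i\le \ell. \tag{1}$$
The first inequality holds because the customer $(1,t_i)$ pays at most $p_i$, no earlier than $t_i$. The second holds because every customer $(v,0)$ with $v>\ell$ must buy.

## 4. Selling to Myopic Customers

Suppose that $p_i$ replaces a higher price $p_{i-1}$. A customer with valuation $1$ may arrive just then, which requires $x_i(1-p_i)\le R$. A customer with valuation just below $p_{i-1}$ may have waited since time $0$, which requires $p_{i-1}-x_ip_i\le R$. Eliminating the date gives $p_{i-1}(1-p_i)\le R$. This suggests the recursion
$$q_0(R)=1,\qquad q_i(R)=1-\frac{R}{q_{i-1}(R)}.$$
Define
$$c_N=\frac1{4\cos^2\frac{\pi}{N+3}},\qquad \beta=\min\Big\{b(1-a),\ \frac b{1+b}\Big\}.$$
Let $\rho_N=c_N$ if $a\le c_N$. Otherwise let $\rho_N$ be the unique solution in $(0,c_N)$ of $q_N(R)=a$.

**Theorem 1.** *(Optimal calendar)* For all $N\ge1$, $a$ and $T$,
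$$R_N^0=\max\{\rho_N,\beta\}.$$
At $R=R_N^0$, let $n$ be the first index with $q_n\le\ell$. Then $n\le N$, and an optimal policy is
$$p_i=\max\{q_i,\ell\},\qquad x_i=\max\{q_{i-1},b\},\qquad i=1,\dots,n. \tag{2}$$

For example, let $a=0$, $T=\infty$ and $N=3$. The seller posts $2/3$, $1/2$ and $1/3$ at discount factors $1$, $2/3$ and $1/2$, and her regret is $1/3$. For general $N$ in this setting, the prices are
$$p_i=\tfrac12+\tfrac12\tan\varphi\,\cot\big((i+1)\varphi\big),\qquad \varphi=\frac{\pi}{N+3}.$$
The first and last markdowns are deep, and those near half price are small.

Let $\rho_\infty=1/4$ if $a\le1/2$, and $\rho_\infty=a(1-a)$ otherwise.

**Corollary 1.** *(Four regimes)* We have $R^0_\infty=\max\{\rho_\infty,\beta\}$.

a) If $\beta>\rho_\infty$, then $R_N^0=R_\infty^0$ for all large $N$. When $a=0$, equality holds if and only if $e^{rT}\le1+2\cos\frac{2\pi}{N+3}$.

b) If $\beta\le\rho_\infty$, then as $N\to\infty$,
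$$R_N^0-R_\infty^0\sim\begin{cases}\pi^2/(4N^2), & a<1/2,\\[2pt] \pi^2/(16N^2), & a=1/2,\\[2pt] (2a-1)^2\big(\tfrac{1-a}{a}\big)^{N+1}, & a>1/2.\end{cases}$$

The season lengths allowed in part (a) increase to $\ln(3)/r$, the critical length in the continuous-time model.

Equal periods do markedly worse, even when their common length is optimized.

**Proposition 1.** *(Equal periods)* Let $\theta=0$, $a=0$ and $T=\infty$. The least regret over all calendars of $N$ equally spaced dates is
$$\frac14+\frac{\ln3+o(1)}{4N}.$$

In this setting, coming within a small $\varepsilon$ of the continuous-time regret takes about $\ln(3)/(4\varepsilon)$ equally spaced prices. It takes only about $\pi/(2\sqrt\varepsilon)$ well-timed ones.

## 5. Selling to Strategic Customers

Arrivals between dates matter once the customer looks ahead. Let $a=0$ and $\theta=1$, and post $37/64$, $63/128$ and $27/64$ at discount factors $1$, $2/3$ and $1/3$. Against arrivals on these three dates, the regret is $27/64\approx0.422$. Now consider a customer with valuation $1$ who arrives at discount factor $0.8$. He waits for the second price, and the regret is about $0.472$.

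The following sufficient condition covers all arrival times. For $\theta>0$, put $k=1/\theta$ and define the threshold valuations
$$u_i=\frac{x_{i-1}^kp_{i-1}-x_i^kp_i}{x_{i-1}^k-x_i^k},\qquad i\ge2.$$

**Lemma 1.** Let $\theta>0$. A policy has regret at most $R$ if $1-p_1\le R$, its last price is at most $\max\{a,R\}$, and
$$\max\{u_i,\,x_{i-1}\}\le R+x_ip_i\qquad\text{for every } i\ge2 \text{ with } p_i\le1.$$

To state the main result of this section, define
$$G(R,z)=\ln(R+z\ell)+1-z,\qquad F(R)=\max_{b\le z\le1}G(R,z).$$
The maximum is attained at $z=1-L(R)$, where $L(R)=\min\{1-b,\,R/\ell\}$. The function $F$ is continuous and strictly increasing, with a unique zero $\bar R\in(0,1)$. Put $L=L(\bar R)>0$. Let $\kappa=e^{-L}$ if $a>\bar R$, and $\kappa=\bar R$ otherwise.

**Theorem 2.** *(Cost of discrete prices and of late arrivals)* Fix $a$ and $T$, and let $N\to\infty$.

a) With $\gamma=\frac32\left(\frac\pi2\right)^{2/3}$,
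$$R_N^1=\bar R+\kappa\left[\frac{L^2}{2N}+\big(\gamma+o(1)\big)\Big(\frac LN\Big)^{4/3}\right].$$

b) If the customer is known to arrive at time $0$, the same expansion holds with $\gamma$ replaced by $0$.

For $a=0$ and $T=\infty$, we have $L=1$ and $\bar R=\kappa=1/e$.

The policy that attains part (a) spaces most dates evenly in the discount factor. It adds order $N^{2/3}$ very small markdowns at the start of the season, where high-valuation customers are nearly indifferent about waiting.

The exponent comes from a trade-off. A regret margin of $H^2/2$ lets the seller get through this opening phase with about $\pi/H$ dates. Each of these dates is lost to the rest of the season, at a cost of order $N^{-2}$. The two costs balance when $H$ has order $N^{-2/3}$.

The lower bound must also exclude policies with prices aimed only at latecomers, which no customer present from the start would select. Lemma 2 in the Appendix does this.

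## 6. Selling to Partially Patient Customers

Define
$$g(x)=\sum_{n\ge0}\frac{x^n}{(1+\theta)(1+2\theta)\cdots(1+n\theta)},\qquad V=\min_{0<x\le1}\Big\{\frac1x+g(x)\Big\}.$$
For $\theta=0$ we have $g(x)=1/(1-x)$ and $V=4$. For $\theta=1$ we have $g(x)=(e^x-1)/x$ and $V=e$.

**Theorem 3.** *(Uniform rate)* Let $a=0$ and $T=\infty$. Then $R_\infty^\theta=1/V$. There are absolute constants $c,C>0$ such that, for all $\theta\in[0,1]$ and $N\ge1$,
$$c\Big(\frac1{N^2}+\frac\theta N\Big)\le R_N^\theta-R_\infty^\theta\le C\Big(\frac1{N^2}+\frac\theta N\Big).$$

Any fixed positive patience thus destroys the quadratic rate eventually. That rate remains valid as long as $N$ is at most of order $1/\theta$.

## 7. Concluding Remarks

Against myopic customers, a chosen calendar can match continuous repricing exactly in a short season. In a long season it can replace an equally spaced calendar with roughly the square root of the number of dates. Against strategic customers, step prices create a cost of arrival uncertainty that is absent when arrivals are confined to the pricing dates.

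Our strategic result is asymptotic, and we do not have the exact regret for each $N$. For intermediate patience we have found the order of the excess regret but not its leading constant.

## References

Bergemann, D., K. Schlag. 2008. Pricing without priors. *J. Eur. Econom. Assoc.* 6(2–3) 560–569.

Caldentey, R., Y. Liu, I. Lobel. 2017. Intertemporal pricing under minimax regret. *Oper. Res.* 65(1) 104–129.

Dasgupta, S. 2016. A cost function for similarity-based hierarchical clustering. *Proc. 48th ACM STOC.*

Dziecichowicz, M., D. Caro, A. Thiele. 2015. Robust timing of markdowns. *Ann. Oper. Res.* 235.

Eren, S., C. Maglaras. 2010. Monopoly pricing with limited demand information. *J. Revenue Pricing Management* 9.

Feng, Y., G. Gallego. 1995. Optimal starting times for end-of-season sales and optimal stopping times for promotional fares. *Management Sci.* 41(8).

Landsberger, M., I. Meilijson. 1985. Intertemporal price discrimination and sales strategy under incomplete information. *RAND J. Econom.* 16(3).

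Liu, Y. n.d. Robust pricing in discrete time. Working paper, Stern School of Business, New York University.

Netessine, S. 2006. Dynamic pricing of inventory/capacity with infrequent price changes. *Eur. J. Oper. Res.* 174(1).

Pomeau, Y., P. Manneville. 1980. Intermittent transition to turbulence in dissipative dynamical systems. *Comm. Math. Phys.* 74.

Stokey, N. 1979. Intertemporal price discrimination. *Quart. J. Econom.* 93(3).

Wang, S. 2023. The power of simple menus in robust selling mechanisms. Preprint.

Wilson, R. 1989. Efficient and competitive rationing. *Econometrica* 57(1).

## Appendix

### Proof of Theorem 1

We first show that regret at most $R\in(0,1)$ is achievable if and only if $R\ge\beta$ and the sequence $q_i(R)$ reaches $(-\infty,\ell]$ within $N$ steps. Note that $R\ge\beta$ is equivalent to $b(1-\ell)\le R$.

*Necessity.* The inequality $b(1-\ell)\le R$ follows from (1). Put $y_0=1$. Let $y_1>\dots>y_m$ be the successive strict record lows among the prices below $1$, stopping at the first that is at most $\ell$. Let $z_j$ be the discount factor at which $y_j$ is first posted.

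A customer $(v,0)$ with $v$ just below $y_{j-1}$ buys at that date. Together with (1), this gives
$$y_{j-1}\le R+z_jy_j\le \frac R{1-y_j},$$
that is, $y_j\ge1-R/y_{j-1}$. If $q_0,\dots,q_m$ all exceeded $\ell$, induction would give $y_m\ge q_m>\ell$, a contradiction.

*Sufficiency.* Use policy (2). The numbers $q_0,\dots,q_n$ strictly decrease. If $n\ge2$, then
$$q_{n-2}=\frac R{1-q_{n-1}}>\frac R{1-\ell}\ge b,$$
so the dates are distinct.

Since $q_{i-1}(1-q_i)=R$ and $b(1-\ell)\le R$, we have $x_i(1-p_i)\le R$. This covers customers who buy on arrival. A customer who waits until $t_i$ has $v<p_{i-1}=q_{i-1}$, so the regret is at most $q_{i-1}-q_{i-1}q_i=R$. A customer who never buys has $a\le v<\ell$, and hence $v<R$.

*Solving the recursion.* For $R=1/(4\cos^2\varphi)$ with $0<\varphi\le\pi/(N+3)$, induction gives
$$q_i=\frac{\sin((i+2)\varphi)}{2\cos\varphi\,\sin((i+1)\varphi)}=\tfrac12+\tfrac12\tan\varphi\,\cot((i+1)\varphi),\qquad i\le N. \tag{3}$$
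At $R=c_N$ these numbers are positive and $q_N=c_N$. By induction on $i$, each $q_i$ with $1\le i\le N$ is therefore positive, continuous and strictly decreasing on $[0,c_N]$, with $q_i(0)=1$. So $\rho_N$ is well defined, and $q_N(\rho_N)=\max\{a,\rho_N\}$.

If $R<\rho_N$, then $q_i(R)\ge q_N(R)>\ell$ for all $i\le N$. If $R\ge\rho_N$ and $q_0(R),\dots,q_N(R)$ all exceeded $\ell$, induction would give $q_N(R)\le q_N(\rho_N)\le\ell$, a contradiction. ∎

### Proof of Corollary 1

Note that $q_N(1/4)=\frac12+\frac1{2N+2}$.

If $a\le1/2$, it follows that $\rho_N=\frac14(1+\tan^2\varphi_N)$ for some $0<\varphi_N\le\pi/(N+3)$. By (3),
$$\tan\varphi_N\,\cot((N+1)\varphi_N)=2\max\{a,\rho_N\}-1.$$
For $a<1/2$ the right side has a negative limit, which forces $(N+1)\varphi_N\to\pi$. For $a=1/2$ we get $(N+1)\varphi_N=\pi/2$.

If $a>1/2$, then for large $N$ we have $\rho_N=1/(4\cosh^2\psi_N)$, with $\psi_N$ positive and increasing. The hyperbolic form of (3) gives
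$$\tanh\psi_N=(2a-1)\tanh((N+1)\psi_N).$$
Hence $e^{-2\psi_N}\to(1-a)/a$ exponentially fast, and
$$\rho_N-a(1-a)=\frac{(2a-1)^2}{4\cosh^2((N+1)\psi_N)}\sim(2a-1)^2\Big(\frac{1-a}a\Big)^{N+1}.$$

Finally, for $a=0$, the equality $R_N^0=R^0_\infty$ is equivalent to $1/(1+e^{rT})\ge c_N$. This rearranges to the stated condition. ∎

### Proof of Proposition 1

A myopic customer who arrives between dates causes no more regret than one who arrives at the preceding date. So with $x_t=e^{-(t-1)\Delta}$ we are in Liu's model. By Propositions 2 and 3(a) there, the minimax regret is $1/\min_{t\le N}B_t$, where
$$B_t=\frac1{x_t}+\sum_{m=0}^{N-t}x_t^m\,e^{-\Delta m(m+1)/2}.$$
With the sum extended to infinity, this expression at $x_t=x\in[1/3,3/4]$ equals
$$\frac1{x(1-x)}-\frac{\Delta x}{(1-x)^3}+O(\Delta^2). \tag{4}$$
Expression (4) is always at least $4-4\Delta-O(\Delta^2)$. It equals $4-4\Delta+O(\Delta^2)$ when $x=\frac12+O(\Delta)$.

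For the upper bound, take $\Delta=\ln(3)/(N-1)$, so that $B_N=4$. Let $N$ be large.

- If $1/3<x_t<0.35$, two terms of the sum give $B_t>4$.
- If $x_t>3/4$, five terms give $B_t>4$.
- For the remaining $t<N$, the tail omitted from the sum is exponentially small in $N$, so (4) applies.

The regret is therefore at most $\frac14(1+\Delta)+O(\Delta^2)$.

Conversely, suppose that $\min_tB_t\ge4-O(1/N)$. From $B_N=1+1/x_N$ we get $\Delta\ge(\ln3-o(1))/N$. Let $t$ be the last index with $x_t\ge1/2$. Comparison with a geometric series gives $B_t\le3+1/(2-e^{-\Delta})$, so $\Delta=O(1/N)$. Then (4) gives $B_t\le4-4\Delta+O(\Delta^2)$, which proves the lower bound. ∎

### Proof of Lemma 1

A customer who never buys has a valuation below the last price, so $v<R$. One who buys while the first price is in force does so on arrival, with regret at most $1-p_1$.

Suppose he buys while the $i$th price is in force, with $i\ge2$. If $\tau>t_{i-1}$, the regret is at most $x_{i-1}-x_ip_i$. If $\tau\le t_{i-1}$, he passed over date $i-1$, so $x_{i-1}^k(v-p_{i-1})\le x_i^k(v-p_i)$. This means $v\le u_i$, and the regret is at most $u_i-x_ip_i$. ∎

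### Proof of Theorem 2

Call $1-e^{-rt}$ the *position* of date $t$. For $R$ in a right neighborhood of $\bar R$, the function $G$ is smooth and $L(R)$ is Lipschitz. Hence, as $R\downarrow\bar R$,
$$F(R)\ \text{ and }\ G(R,1-L)\quad\text{both equal}\quad (R-\bar R)/\kappa+O((R-\bar R)^2). \tag{5}$$

**Step 1: Upper bound.** Fix $\eta>0$ and set
$$H=\Big(\frac{\pi L^2}{2N^2}\Big)^{1/3},\qquad n=\Big\lceil\frac{(1+\eta)\pi}H\Big\rceil.$$
Divide $[0,L]$ into $N-n$ equal parts. Add those points $H\tan(j\pi/(2n))$, $0<j<n$, that lie in $[0,L]$. This gives positions $0=s_1<\dots<s_m=L$ with $m\le N$. By the mean value theorem for $\arctan(s/H)$, the steps $h_i=s_i-s_{i-1}$ satisfy
$$h_i\le\min\Big\{\frac L{N-n},\ \frac{H^2+s_i^2}{2(1+\eta)}\Big\}. \tag{6}$$

Choose $R>\bar R$ with
$$G(R,1-L)=\frac{H^2}2+\frac{L^2}{2(N-n)}.$$
Put $x_i=1-s_i$, and define
$$W_m=R+x_m\ell,\qquad W_{i-1}=W_i(1+h_i),\qquad p_i=\frac{W_i-R}{x_i}.$$
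If $L=1$, omit date $m$. In that case $p_{m-1}=R=\ell$. Thus the last price is always $\ell$, and $u_i=W_i=R+x_ip_i$.

Since $\ln(1+h)\ge h-h^2/2$ and $\sum h_i^2\le L^2/(N-n)$, we have $\ln W_i+s_i\ge H^2/2$. Therefore
$$W_i-x_i\ge e^{H^2/2-s_i}-1+s_i\ge\tfrac12e^{-s_i}(H^2+s_i^2).$$
By (6), the right side is at least $h_i$ when $s_i\le\ln(1+\eta)$. For larger $s_i$ it is bounded away from zero, so it exceeds $h_i$ for large $N$. Thus $W_1\ge1$ and $W_i\ge x_{i-1}$, and Lemma 1 shows that the regret is at most $R$.

Our choices of $H$ and $n$ give
$$G(R,1-L)=\frac{L^2}{2N}+\Big(\frac32+\eta+o(1)\Big)H^2.$$
Applying (5) and letting $\eta\to0$ proves the upper bound in (a).

For (b), use $N-1$ equal steps and $G(R,1-L)=L^2/(2(N-1))$. Again $W_1\ge1$. The condition on $x_{i-1}$ in Lemma 1 is not needed when $\tau=0$.

**Step 2: Lower bound.** For each $N$, take a policy whose regret $R$ is within $N^{-2}$ of optimal. By Step 1, $R\le\bar R+O(1/N)$.

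Call a date *active* if the customers $(v,0)$ choose it for all $v$ in some open subinterval of $(\ell,1)$. Let $\sigma_0<\dots<\sigma_m$ be the active positions, and put $h_j=\sigma_j-\sigma_{j-1}$. Let $W_j$ be $R$ plus the discounted price at $\sigma_j$. Higher valuations choose earlier dates, which gives three facts.

- Valuations just below $1$ choose $\sigma_0$, so $W_0\ge1$.
- Valuations just below the threshold $(W_{j-1}-W_j)/h_j$ choose $\sigma_j$. That threshold is thus at most $W_j$, so $W_{j-1}\le W_j(1+h_j)$.
- Valuations just above $\ell$ choose $\sigma_m$, so $W_m\le R+(1-\sigma_m)\ell$.

Put $Q_j=2(\ln W_j+\sigma_j)$. Using $2(h-\ln(1+h))\ge h^2/(1+h)$, we obtain
$$Q_0\ge2\sigma_0,\qquad Q_j-Q_{j-1}\ge\frac{h_j^2}{1+h_j},\qquad Q_m\le2G(R,1-\sigma_m)\le2F(R). \tag{7}$$
Hence $R\ge\bar R$, all $Q_j$ are $O(1/N)$, and all $h_j$ are $O(N^{-1/2})$.

Since $\partial_z^2G\le-1/4$, we also have
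$$0\le G(R,1-\sigma_m)\le F(R)-\tfrac18(\sigma_m-L(R))^2.$$
It follows that $\sigma_m=L+O(N^{-1/2})$.

Let $J$ be the first index with $\sigma_J\ge N^{-2/5}$. Then $\sigma_J=O(N^{-2/5})$, and $0<J<m$ for large $N$. From here on, let $H=\sqrt{Q_J}>0$, and let $n$ count all dates with position at most $\sigma_J$.

Since $m-J\le N-n$, the Cauchy–Schwarz inequality and (7) give
$$2F(R)\ge H^2+\frac{L^2-O(N^{-2/5})}{N-n}\ge\frac{L^2}N+H^2+\frac{L^2n}{N^2}-O(N^{-7/5}). \tag{8}$$
So far only arrivals at time $0$ have been used, and (5) and (8) complete part (b).

For part (a), Lemma 2 below gives $n\ge(\pi-o(1))/H$. The minimum over $H>0$ of $H^2+B/H$ is $3(B/2)^{2/3}$. Hence
$$F(R)\ge \frac{L^2}{2N}+(\gamma-o(1))\Big(\frac LN\Big)^{4/3},$$
and (5) finishes the proof. ∎

**Lemma 2.** In Step 2, if all arrival times are allowed, then $n\ge(\pi-o(1))/H$.

### Proof of Lemma 2

Fix $M\ge1$. Implied constants may depend on $M$. By (7), $\sigma_0\le H^2/2$ and $h_j\le\sqrt2H$ for $j\le J$. Also $H\to0$ and $\sigma_J/H\to\infty$. So there is an active position $S\le\sigma_J$ in $[MH,(M+2)H]$.

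Call a date a *stop* if a customer with valuation $1$ who arrives then buys at once. Every date at which some customer buys is a stop, because raising the valuation adds more to the utility of buying now than to that of buying later.

Number the stops with position at most $S$ as $1,\dots,\nu$, so that $\nu\le n$. Denote their positions by $s_i=1-x_i$ and their prices by $p_i$. Put
$$U_i=x_i(1-p_i),\qquad \varepsilon_i=R-U_i,\qquad s_0=\varepsilon_0=0.$$
The $\varepsilon_i$ are nonnegative by (1), and nondecreasing by the definition of a stop. Since $s_\nu=S$ is an active position with $Q$-value at most $H^2$,
$$\varepsilon_\nu\le e^{H^2/2-S}-1+S=\tfrac12(H^2+S^2)+O(H^3). \tag{9}$$
In particular, $U_i\ge\bar R/2$ for large $N$. Let $K=2/\bar R$.

*(i) Consecutive stops are close.* We claim that
$$s_i-s_{i-1}\le\varepsilon_i+K(\varepsilon_i-\varepsilon_{i-1}),\qquad 1\le i\le\nu. \tag{10}$$
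The customer $(1,0)$ buys at the first stop, which gives $s_1\le\varepsilon_1$.

Let $i\ge2$. Any date strictly between stops $i-1$ and $i$ offers valuation $1$ a utility below $U_i$. Otherwise the last exception would itself be a stop. So a customer with valuation $1$ who arrives at a discount factor $x\in(x_i,\,x_{i-1}U_i/U_{i-1})$ waits for stop $i$. The regret is then $x-x_i+U_i$. Therefore
$$x_{i-1}U_i/U_{i-1}-x_i\le\varepsilon_i,$$
which also holds if the interval is empty. Rearranging and using $x_{i-1}/U_{i-1}\le K$ gives (10).

Put $\lambda=(K+3)\varepsilon_\nu=O(H^2)$. By (10) and $S>0$, we have $\varepsilon_\nu>0$, and so $\lambda>s_i-s_{i-1}+\varepsilon_\nu$ for every $i$.

*(ii) A splitting property.* We claim that whenever $0\le i$ and $i+2\le j\le\nu$, there is an $l$ with $i<l<j$ and
$$\varepsilon_j-\varepsilon_l\ge(s_j-s_i-\lambda)(s_j-s_l). \tag{11}$$
This is immediate if $s_j-s_i\le\lambda$. Otherwise, let a customer with $v=1-(s_j-s_i-\lambda)$ arrive at stop $i+1$. This valuation is admissible for large $N$, and
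$$x_{i+1}v\ge1-s_{i+1}-(1-v)>1-s_j+\varepsilon_j=R+x_jp_j.$$
A customer passes over a price only for a lower one. If he bought at or after stop $j$, or never, revenue would thus be at most $x_jp_j$ and the regret would exceed $R$. So he buys at a stop $l$ with $i<l<j$. The inequality $x_l(v-p_l)\ge x_j(v-p_j)$ is exactly (11).

*(iii) An integral bound.* Let $E(s)=\varepsilon_i$ on $(s_{i-1},s_i]$, and define
$$A(i,j)=\int_{s_i}^{s_j}(\varepsilon_j-E(s))\,ds,\qquad f(s)=\frac{s^3}3-\frac{\lambda s^2}2.$$
We show that $A(i,j)\ge f(s_j-s_i)$ by induction on $j-i$. For $j=i+1$, the left side is zero and the right side is at most zero. Otherwise take $l$ from (11), and put $y=s_l-s_i$ and $z=s_j-s_l$. Then
$$\begin{aligned}A(i,j)&=A(i,l)+A(l,j)+y(\varepsilon_j-\varepsilon_l)\\&\ge f(y)+f(z)+yz(y+z-\lambda)=f(y+z).\end{aligned}$$

Let $I(s)=\int_0^sE$. For $s\in(s_{j-1},s_j]$,
$$sE(s)-I(s)=A(0,j)\ge\max\{0,f(s_j)\}\ge f(s).$$
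Hence $(I(s)/s)'\ge s/3-\lambda/2$ almost everywhere, and $I(S)/S\le\varepsilon_\nu-f(S)/S$. Integrating from $s$ to $S$ and using (9), we find a constant $C'$ such that
$$\frac{I(s)}s\le\varepsilon_\nu-\frac{S^2}2+\frac{s^2}6+\lambda S\le\frac{H^2}2+\frac{s^2}6+C'H^3,\qquad 0<s\le S. \tag{12}$$

*(iv) Counting stops.* Put
$$Y(s)=E(s)+H^3,\qquad Z(s)=\tfrac12(H^2+s^2)+(C'+1)H^3.$$
By (12), $\int_0^s(Y-Z)\le0$ for all $s\le S$. Since $Z^{-2}$ is positive and decreasing, integration by parts gives $\int_0^S(Y-Z)Z^{-2}\le0$. The tangent inequality $1/Y\ge1/Z-(Y-Z)/Z^2$ then yields
$$\int_0^S\frac{ds}Y\ge\int_0^{MH}\frac{ds}Z=\frac{2\arctan M-o(1)}H.$$
On the other hand, dividing (10) by $\varepsilon_i+H^3$ and summing gives
$$\int_0^S\frac{ds}Y\le\nu+K\ln\big(1+\varepsilon_\nu/H^3\big)\le n+o(1/H).$$
Thus $\liminf nH\ge2\arctan M$. Letting $M\to\infty$ proves the lemma. ∎

### Proof of Theorem 3

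The case $\theta=0$ follows from Theorem 1, so let $\theta>0$ and $k=1/\theta$. Comparing coefficients gives $g+\theta xg'=1+xg$. Equivalently,
$$x^kg(x)=\int_0^x(1+\xi g(\xi))\,d(\xi^k). \tag{13}$$
The coefficients $g_n$ of $g$ decrease from $g_0=1$ and satisfy $g_{i+j}\le g_ig_j$. Hence $g'\le g^2$ and $g''\le2g^3$.

The function $\Phi(x)=1/x+g(x)$ is convex, and $\Phi'(1)=k-1\ge0$. So its minimizer $x^*$ on $(0,1]$ satisfies $\Phi'(x^*)=0$. Comparison with the series $1/(1-x)$ gives $x^*\ge1/2$ and $2\le V\le4$. Put $\rho=1/V$.

Convexity of $g$ gives the first inequality below. The second follows from $g(x^*)\le3$, which implies $\Phi''\le200$ on $[1/4,x^*]$.
$$\begin{aligned}x(\Phi(x)-V)&\ge(x-x^*)^2&&\text{on }(0,1],\\ \Phi(x)-V&\le100(x-x^*)^2&&\text{on }[\tfrac14,x^*].\end{aligned} \tag{14}$$

**Lower bound.** Take an $N$-price policy with regret at most $R\in(0,1)$. Consider the dates chosen by an open interval of customers $(v,0)$. Let $z_1<\dots<z_m$ be their discount factors and $P_1,\dots,P_m$ their prices. Put $z_0=P_0=0$.

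Let $\Lambda$ be the function on $[0,1]$ that interpolates the points $(z_j^k,z_j^kP_j)$ linearly and continues with slope $1$ after the last. Put $P(x)=\Lambda(x^k)/x^k$.

By (1), $\Lambda(y)\ge y-Ry^{1-\theta}$ at each interpolation point. The right side is convex and has slope at most $1$, so the inequality holds on all of $[0,1]$. That is, $P(x)\ge1-R/x$.

The slope of $\Lambda$ to the right of $z_j^k$ is the upper endpoint of the valuations that choose $z_j$, where $j=0$ stands for not buying. It is therefore at most $R+z_jP_j$. Write $\underline\xi$ for the largest $z_j\le\xi$. Induction over the segments, using (13) and $(\xi g)'\ge1$, gives $P\le Rg$ and
$$x^kP(x)\le R\int_0^x\big(1+\underline\xi\, g(\underline\xi)\big)\,d(\xi^k)\le Rx^kg(x)-R\int_0^x(\xi-\underline\xi)\,d(\xi^k).$$

Put $\omega=\theta/8$. For $x\in[1/4,1]$ and $\xi\in[x-\omega,x]$, Bernoulli's inequality gives $k\xi^{k-1}/x^k\ge k/2$. Combining these bounds,
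$$\Phi(x)-\frac1R\ge\frac1{16\omega}\int_{x-\omega}^x(\xi-\underline\xi)\,d\xi. \tag{15}$$

Let $w_0=1/(12800N)$, and let $w$ be the least multiple of $\omega$ with $w\ge w_0$. Then $w\le1/4$. Average (15) over the points $x=x^*-i\omega$, $0\le i<w/\omega$, all of which lie within $w_0$ of $x^*$. The $z_j$ cut $[x^*-w,x^*]$ into at most $N+1$ pieces. So (14) and the Cauchy–Schwarz inequality give
$$V-\frac1R+100w_0^2\ge\frac1{16w}\cdot\frac{w^2}{2(N+1)}\ge\frac w{64N}.$$
Since $100w_0^2\le w/(128N)$, we conclude that
$$V-\frac1R\ge\frac{\max\{w_0,\omega\}}{128N}.$$
In particular $R\ge\rho\ge1/4$, so $R-\rho=R\rho\,(V-1/R)\ge(V-1/R)/16$. This is the required bound.

**Upper bound.** Let $\bar x$ be the largest $x\le1$ with $g(x)\le5$. On $[0,\bar x]$ we have $\rho\,(xg)'\le15$.

Take a smooth function $d$ with $0\le d\le1/5$ on $[0,1]$, and a grid from $0$ to $\bar x$. At each positive grid point $x$, viewed as a discount factor, post the price
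$$P(x)=\rho g(x)-d(x)>0.$$
If $\bar x<1$, then $P(\bar x)>1$, and we post this price at time $0$ as well.

Consider consecutive grid points $x$ and $x+h$. Their threshold valuation $u$ is the average over $[x,x+h]$, with respect to $d(\xi^k)$, of
$$P+\theta\xi P'=\rho(1+\xi g)-d-\theta\xi d'.$$
When $x=0$, this average is the last price. Using (14) for the second line, we get
$$\begin{aligned}u-xP(x)&\le\rho+15h+x\,d(x)-\min_{[x,x+h]}\big(d-\theta|d'|\big),\\ x+h-xP(x)&\le\rho+h+d(x)-\tfrac14(x-x^*)^2.\end{aligned} \tag{16}$$

Fix $\theta_0\in(0,1/200]$ such that $g(0.9)>5$ for all $\theta\le\theta_0$. This is possible because $g(0.9)\to10$ as $\theta\to0$.

*Case $\theta\ge\theta_0$.* Take $d=0$ and $N$ equal steps. If $\bar x=1$, then $1-P(1)\le\rho$ because $\Phi(1)\ge V$. By (16) and Lemma 1, the regret is at most $\rho+15/N\le\rho+15\theta/(\theta_0N)$.

*Case $\theta<\theta_0$.* Here $\bar x<0.9$. For $N\ge2$, take
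$$w=100\theta+\frac1N,\qquad d(x)=\frac{w^2+(x-x^*)^2}{10wN}.$$
Since $w\le1\le wN$, on $[0,1]$ we have
$$d\le\frac w{10N}+\frac{(x-x^*)^2}{10}\le\frac15,\qquad |d'|\le\frac15,\qquad \theta|d'|\le\frac{\theta d}w\le\frac d{100}.$$

Starting from $0$, use steps $h=d(x)/200$, truncating the last at $\bar x$. On each step, $d$ varies by at most $d(x)/1000$. So the first line of (16) is at most $\rho+(0.075+0.9-0.98)\,d(x)\le\rho$, and the second is at most $\rho+w/(5N)$. By Lemma 1, the regret is at most
$$\rho+\frac{20\theta}N+\frac1{5N^2}.$$
Each full step contributes at least $1/201$ to $\int_{\mathbb R}dx/d(x)=10\pi N$. The policy therefore has $O(N)$ prices, with an absolute constant.

In both cases, rescaling $N$ by an absolute constant gives the upper bound for all $N$ beyond an absolute threshold. Smaller $N$ are covered by enlarging $C$, since regret never exceeds $1$. The two bounds together also show that $R_\infty^\theta=\rho$. ∎
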